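\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\St}{\mathfrak S}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On supporting affine functionals for Entanglement of Formation beyond two qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holevo and Shirokov proved that the Entanglement of Formation (EoF) has a supporting affine functional at a state if and only if it is Lipschitz lower semicontinuous there, and found a two-qubit state at which both properties fail. Song and Zong then classified the two-qubit states by means of Wootters' formula. We treat higher dimensions, where no such formula is known.

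For any state of a finite-dimensional system we give a necessary and sufficient condition which uses the entropy and its gradient only on the support of the state. We also express the coefficient of $\sqrt\eps$ in the maximal decrease of the EoF within trace distance $\eps$ through the optimal ensembles of the state. We then show that in every finite-dimensional system with $d_A,d_B\geq2$ other than two qubits, and for every $r$ with $2\le r\le d_Ad_B-1$, there is a nonempty \emph{open} subset of the states of rank $r$ on which no supporting functional exists. These are the only cases in which such a subset exists.

For a pure state of a system of any dimension, with marginal spectrum $\{p_i\}$, we prove that a supporting functional exists if and only if $\sum_ip_i\ln^2p_i<+\infty$, and we find the best Lipschitz constant up to the additive term $2-\ln2$. This answers a question of Holevo and Shirokov.
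\end{abstract}

\section{Introduction}

The Entanglement of Formation (EoF) of a state $\rho$ of a bipartite quantum system $AB$ is the least average entanglement of a pure-state ensemble representing $\rho$:
\begin{equation}\label{EF}
E_F(\rho)=\inf_\mu\int S(\psi_A)\,\mu(d\psi).
\end{equation}
Here $\mu$ runs over the Borel probability measures on pure states with barycenter $\rho$, and $\psi_A=\Tr_B|\psi\rangle\langle\psi|$ \cite{Bennett,EM}. Being convex and lower semicontinuous, the EoF has the dual representation
\begin{equation}\label{VE}
E_F(\rho)=\sup\left\{\Tr\Lambda\rho\;\middle|\;\langle\psi|\Lambda|\psi\rangle\le S(\psi_A)\ \text{for all unit }\psi\in\HH_{AB}\right\},
\end{equation}
where $\Lambda$ is bounded and Hermitian (see \cite{HS}). If $\Lambda$ attains the supremum, we call it a \emph{supporting operator} at $\rho$, and we call $\sigma\mapsto\Tr\Lambda\sigma$ a \emph{supporting functional}.

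Theorem 1 of Holevo and Shirokov \cite{HS} states that, for $C>0$, a supporting operator with spectral diameter at most $C$ exists at $\rho$ if and only if
\begin{equation}\label{LSC}
E_F(\rho)-E_F(\sigma)\le\frac C2\,\|\rho-\sigma\|_1\qquad\forall\sigma\in\St(\HH_{AB}).
\end{equation}
Using Wootters' formula \cite{Wootters}, they found a two-qubit state of rank two for which (\ref{LSC}) fails for every $C$. Their counterexamples in larger systems are embeddings of this state.

Two further steps have been made. Song and Zong \cite[Theorem 1]{SZ} proved that an entangled two-qubit state has a supporting functional if and only if the bilinear form $x^{\mathsf T}(\sigma_y\otimes\sigma_y)y$ is nondegenerate on its support. In the degenerate case they computed the square-root decrease of the EoF along a particular segment. So, for two qubits, nonexistence is exceptional: it is removed by a small rotation of the support. Holevo and Shirokov \cite{HS2} proved existence at pure states with uniform Schmidt coefficients, in any dimension, and posed the problem for general pure states (see also \cite[Section 5]{MY}).

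Condition (\ref{LSC}) involves the EoF of all states near $\rho$, which makes it hard to test without a closed formula. In this article we work instead with the gradient $-(\ln\psi_A\otimes I_B)\psi$ of the entanglement entropy. We obtain the following results.
\begin{itemize}
\item In finite dimensions, a supporting functional exists at $\rho$ if and only if this gradient is close to a linear map on $\supp\rho$, in a precise sense (Theorem \ref{crit}). Its largest distance from linear maps over the optimal ensembles gives the exact coefficient of the square-root singularity of the EoF at $\rho$ (Theorem \ref{coef}).
\item Two qubits are the only finite-dimensional system with $d_A,d_B\ge2$ in which nonexistence is unstable. In all the others it occurs on an open set of states of each rank from $2$ to $d_Ad_B-1$, in particular on an open part of the boundary of the state space (Theorem \ref{stable}).
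\item A pure state of a system of any dimension has a supporting functional if and only if its marginal has finite entropy and finite entropy variance (Theorem \ref{pure}). For every pure state of Schmidt rank $d$, inequality (\ref{LSC}) holds with $C=2+\ln(d/2)$. In infinite dimensions it can fail for every $C$ at a pure state with finite entanglement (Corollary \ref{pure-c}).
\end{itemize}

Several ingredients have precedents. The gradient of the entanglement entropy is a standard tool in the problem (\ref{EF}), cf.\ \cite{AVD}. Gour and Friedland \cite{GF} computed the first two derivatives of this entropy and analysed the divergence of the second one at singular coefficient matrices; Lemma \ref{exp} is a uniform estimate of this kind. Ma, Shirokov and Zhang \cite[Lemma 3]{MSZ} showed, for a different purpose, that $3+S(\psi_A)$ extends from the unit sphere to a convex function of the vector. Lemma \ref{CS} rests on a homogeneous form of this convexity with the best constant. For full-rank states, a link between supporting operators and a variance attached to optimal ensembles appears in \cite{cost}.

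\section{Preliminaries}

Hilbert spaces are separable, $d_X=\dim\HH_X$, and $\St(\HH)$ is the set of states on $\HH$. We put $\eta(x)=-x\ln x$, $\eta(0)=0$, and use the homogeneous entropy $S(\tau)=\Tr\eta(\tau)-\eta(\Tr\tau)$ of a positive trace-class operator $\tau$. A vector $v=\sum v_{ij}|ij\rangle$ is identified with the matrix $(v_{ij})$, so that $v_A=vv^*$. Let
\[
f(v)=S(v_A)=S(v_B),\qquad\text{so that}\quad f(zv)=|z|^2f(v),\quad z\in\mathbb C.
\]
A Hermitian operator $\Lambda$ on a subspace $\HH_0\subseteq\HH_{AB}$ is called \emph{admissible} if $\langle v|\Lambda|v\rangle\le f(v)$ for all $v\in\HH_0$.

From now until the end of Section 4 the dimensions are finite, unless stated otherwise. The function $f$ is continuously differentiable (see also Lemma \ref{exp}). Its differential at $v$ is $w\mapsto2\re\langle g(v)|w\rangle$, where
\begin{equation}\label{g}
g(v)=-\Bigl(\ln\frac{v_A}{\|v\|^2}\otimes I_B\Bigr)v,\qquad g(0)=0,
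\end{equation}
and the logarithm is taken on the support. We have $g(zv)=zg(v)$, and $g$ vanishes at product vectors.

If $\Pi=\Pi_A\otimes\Pi_B$ is a product of projectors, then
\begin{equation}\label{proj}
f(\Pi v)\le f(v),\quad\text{and equality implies that }\ \Pi v=v\ \text{ or }\ f(v)=0.
\end{equation}
Indeed, for $v'=(I_A\otimes\Pi_B)v$ and $v''=v-v'$ we have $v_A=v'_A+v''_A$. Strict concavity of the entropy gives $f(v)\ge f(v')+f(v'')$, with equality only if $v_A'$ and $v_A''$ are proportional. Hence $f(v)=f(v')>0$ forces $v''=0$. The same argument applies to $\Pi_A\otimes I_B$.

A measure attaining the infimum in (\ref{EF}) is called \emph{optimal} for $\rho$. We write $\psi\in\supp\mu$ if $\psi$ is a unit vector whose projector lies in the support of $\mu$. All our integrands are independent of the phase of $\psi$. The set of probability measures on pure states is weakly compact, and $E_F$ is continuous \cite{N}. So, if $\rho_k\to\rho$ and $\mu_k$ is optimal for $\rho_k$, then a subsequence of $\{\mu_k\}$ converges to a measure optimal for $\rho$.

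For every state $\rho$ there is an admissible operator $\Lambda^0_\rho$ on $\HH_\rho=\supp\rho$ with $\Tr\Lambda_\rho^0\rho=E_F(\rho)$. This follows from \cite[Theorem 23.4]{Roc}, since $\rho$ is in the relative interior of $\St(\HH_\rho)$; see \cite[Section 3]{HS}. Put
\[
F_\rho(\psi)=f(\psi)-\langle\psi|\Lambda^0_\rho|\psi\rangle\ge0,\qquad\psi\in\HH_\rho.
\]
The unit vectors at which $F_\rho$ vanishes are called \emph{contact vectors} of $\rho$. If $\mu$ is optimal, then $\int F_\rho\,d\mu=0$, so all $\psi\in\supp\mu$ are contact vectors. Let $P$ and $Q$ be the projectors onto $\HH_\rho$ and $\ker\rho$. Since contact vectors minimize $F_\rho$ on $\HH_\rho$,
\begin{equation}\label{EL}
\Lambda_\rho^0\psi=Pg(\psi)\quad\text{for every contact vector }\psi.
\end{equation}
The support of an optimal measure spans $\HH_\rho$, so (\ref{EL}) shows that $\Lambda^0_\rho$ is \emph{unique}.

\section{Criterion for attainability of the supremum in (\ref{VE}) in terms of the support}

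For a unit vector $\psi$ and $t>0$ define positive operators on $\HH_{AB}$ by
\[
N_\psi=\psi_A\otimes I_B+I_A\otimes\psi_B,\qquad M_\psi(t)=\ln\bigl(I+(N_\psi+tI)^{-1}\bigr).
\]

\begin{theorem}\label{crit}
Let $\rho$ be a state of a finite-dimensional system $AB$. The following properties are equivalent:
\begin{enumerate}
\item[\emph{(i)}] the EoF has a supporting functional at $\rho$;
\item[\emph{(ii)}] there are a linear map $T:\HH_\rho\to\ker\rho$ and $K>0$ such that, for all unit vectors $\psi\in\HH_\rho$ and $w\in\ker\rho$ with $a\doteq|\langle w|g(\psi)-T\psi\rangle|\ne0$, one has $F_\rho(\psi)>0$ and
\begin{equation}\label{exact}
a^2\le F_\rho(\psi)\Bigl[K+\langle w|M_\psi\bigl(F_\rho(\psi)^2/a^2\bigr)|w\rangle\Bigr].
\end{equation}
\end{enumerate}
Both are implied by the property
\begin{enumerate}
\item[\emph{(iii)}] there are a linear map $T:\HH_\rho\to\ker\rho$ and $K>0$ such that
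\[
\|Qg(\psi)-T\psi\|^2\le KF_\rho(\psi)\quad\text{for all unit }\psi\in\HH_\rho.
\]
\end{enumerate}
If every contact vector of $\rho$ has Schmidt rank $\min\{d_A,d_B\}$, then all three properties are equivalent.
\end{theorem}

\begin{remark}
There is no freedom in the choice of $T$, since (ii) forces $T\psi=Qg(\psi)$ at contact vectors. Thus one optimal ensemble for $\rho$ determines both $F_\rho$ and $T$, and the EoF of no other state is needed. The theorem also decides (i) for a state of an infinite-dimensional system whose marginals have finite rank. Indeed, one may pass to $\supp\rho_A\otimes\supp\rho_B$, because an admissible operator on this subspace remains admissible when extended by zero \cite[Lemma 5]{HS2}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{crit}]
By the uniqueness of $\Lambda_\rho^0$, property (i) means that some admissible operator on $\HH_\rho\oplus\ker\rho$ has the upper left block $\Lambda^0_\rho$. Decreasing the lower right block preserves admissibility. So it suffices to consider
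\[
\Lambda=\begin{pmatrix}\Lambda_\rho^0&T^*\\ T&-LI\end{pmatrix},\qquad L>0.
\]
By homogeneity, this operator is admissible if and only if
\[
F_\rho(\psi)+f(\psi+u)-f(\psi)-2\re\langle T\psi|u\rangle+L\|u\|^2\ge0
\]
for all unit $\psi\in\HH_\rho$ and all $u\in\ker\rho$. Apply Lemma \ref{exp} below, absorbing its error term into $L$. Then write $u=\sqrt t\,e^{i\theta}w$ with $\|w\|=1$ and minimize over $\theta$. We see that (i) holds if and only if there are $T$ and $L>0$ such that
\begin{equation}\label{star}
2a\sqrt t\le F+t\,(m(t)+L)\qquad\forall t>0
\end{equation}
for all unit $\psi\in\HH_\rho$ and $w\in\ker\rho$. Here $F=F_\rho(\psi)$, $m(t)=\langle w|M_\psi(t)|w\rangle$, and $a$ is as in (ii). The spectral theorem gives
\begin{equation}\label{mprop}
0\le m(t)\le\ln(1+1/t),\qquad -1\le t\,m'(t)\le0.
\end{equation}
If $a=0$, then (\ref{star}) is trivial, so let $a>0$.

$\rm(i)\Rightarrow(ii)$. Letting $t\to0$ in (\ref{star}) shows that $F=0$ is impossible. The choice $t=F^2/a^2$ gives (\ref{exact}) with $K=L$.

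$\rm(ii)\Rightarrow(i)$. Put $L=K+2$ and $t_0=F^2/a^2$. For $t\le4t_0$, relations (\ref{mprop}) and (\ref{exact}) give
\[
m(t)+L\ge m(t_0)-\ln4+K+2\ge a^2/F.
\]
So the right side of (\ref{star}) is at least $F+ta^2/F\ge2a\sqrt t$. By (\ref{mprop}) and $L\ge2$, the function $\sqrt t\,(m(t)+L)$ is nondecreasing. For $t\ge4t_0$ it is therefore at least $2\sqrt{t_0}\,a^2/F=2a$, and (\ref{star}) holds again.

The implication $\rm(iii)\Rightarrow(ii)$ is immediate. Suppose finally that (ii) holds and that all contact vectors have the maximal Schmidt rank. They form a compact set on which $N_\psi$ is invertible. Hence $M_\psi(t)$ is bounded, uniformly in $t$, for $\psi$ in an open neighbourhood of this set in the unit sphere of $\HH_\rho$. There (\ref{exact}) gives the inequality in (iii) with a larger $K$. Outside this neighbourhood $F_\rho$ is bounded away from zero, while $g(\psi)-T\psi$ is bounded.
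\end{proof}

\begin{lemma}\label{exp}
There is a constant $C_0$, depending only on $d_A$ and $d_B$, such that for every unit vector $\psi$ and every $w\neq0$
\[
\Bigl|f(\psi+w)-f(\psi)-2\re\langle g(\psi)|w\rangle-\langle w|M_\psi(\|w\|^2)|w\rangle\Bigr|\le C_0\|w\|^2.
\]
In particular, for all vectors $v$ and $w$,
\begin{equation}\label{semi}
f(v+w)\ge f(v)+2\re\langle g(v)|w\rangle-C_0\|w\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $s=\|w\|$. The implied constants below depend only on the dimensions. If $s\ge1$, each term is $O(s^2)$, so assume that $s<1$. Put
\[
\hat v=\begin{pmatrix}0&v\\v^*&0\end{pmatrix},\qquad X=\hat\psi,\qquad Y=X+\hat w,\qquad\gamma(x)=\eta(x^2).
\]
Then $f(v)=\frac12\Tr\gamma(\hat v)-\eta(\|v\|^2)$. Since $\gamma'(x)=-2x\ln x^2-2x$, we have $\frac12\Tr\gamma'(X)\hat w=2\re\langle g(\psi)-\psi|w\rangle$. Also $-\eta(\|\psi+w\|^2)=2\re\langle\psi|w\rangle+O(s^2)$. Hence
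\[
f(\psi+w)-f(\psi)-2\re\langle g(\psi)|w\rangle=\tfrac12\Sigma+O(s^2),
\]
where $\Sigma=\Tr[\gamma(Y)-\gamma(X)-\gamma'(X)(Y-X)]$.

Let $\{\xi_i\}$ and $\{\zeta_j\}$ be orthonormal eigenbases of $X$ and $Y$, with eigenvalues $x_i$ and $y_j$. As in the proof of Klein's inequality,
\[
\Sigma=\sum_{i,j}|\langle\xi_i|\zeta_j\rangle|^2\bigl[\gamma(y_j)-\gamma(x_i)-\gamma'(x_i)(y_j-x_i)\bigr].
\]
The function $\gamma'$ is locally absolutely continuous, with $\gamma''(x)=-2\ln x^2-6$. So for $x\ne y$
\[
\frac{\gamma(y)-\gamma(x)-\gamma'(x)(y-x)}{(y-x)^2}=\int_0^1(1-\tau)\gamma''(x+\tau(y-x))\,d\tau=-\ln(x^2+y^2)+O(1).
\]
The last equality follows by scaling, because $\int_0^1\bigl|\ln|x+\tau(y-x)|\bigr|d\tau$ is bounded on the circle $x^2+y^2=1$.

The numbers $W_{ij}=\langle\xi_i|\hat w|\zeta_j\rangle=(y_j-x_i)\langle\xi_i|\zeta_j\rangle$ satisfy $\sum|W_{ij}|^2=2s^2$ and $|W_{ij}|^2\le2(x_i^2+y_j^2)$. By the latter bound, adding $s^2$ to the argument of the logarithm changes $|W_{ij}|^2\ln(x_i^2+y_j^2)$ by at most $2s^2$. Thus
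\begin{align*}
\Sigma&=-\sum_{i,j}|W_{ij}|^2\ln(x_i^2+y_j^2+s^2)+O(s^2)\\
&=-\sum_i\langle\xi_i|\hat w\ln(Y^2+x_i^2+s^2)\hat w|\xi_i\rangle+O(s^2).
\end{align*}
We have $Y^2\le2X^2+2s^2$ and $X^2\le2Y^2+2s^2$. By operator monotonicity of the logarithm, replacing $Y$ by $X$ changes the last sum by at most $2s^2\ln3$. Since $X^2\hat w+\hat wX^2=\widehat{N_\psi w}$, the resulting sum is
\[
\sum_{i,j}|\langle\xi_i|\hat w|\xi_j\rangle|^2\ln(x_i^2+x_j^2+s^2)=2\langle w|\ln(N_\psi+s^2)|w\rangle.
\]
The operator $M_\psi(s^2)+\ln(N_\psi+s^2)=\ln(N_\psi+1+s^2)$ has norm at most $\ln4$, which proves the first claim. Inequality (\ref{semi}) follows from $M_\psi(t)\ge0$ by homogeneity; for $v=0$ it is trivial.
\end{proof}

We now measure how strongly (\ref{LSC}) can fail. For a measure $\mu$ with barycenter $\rho$ define $\delta(\mu)\geq0$ by
\begin{equation}\label{delta}
\delta(\mu)^2=\min_T\int\|g(\psi)-T\psi\|^2\mu(d\psi),
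\end{equation}
where $T$ runs over the linear operators on $\HH_{AB}$. This least squares problem is solved by
\[
T_\mu=\Bigl(\int|g(\psi)\rangle\langle\psi|\,\mu(d\psi)\Bigr)\rho^{-1},
\]
with the inverse taken on the support. Let $\St_r$ be the set of states of rank $r$, with the relative topology. The map $\rho\mapsto\rho^{-1}$ is continuous on $\St_r$, so $\delta$ is continuous on the set of measures with barycenters in $\St_r$. We may therefore define
\[
\Delta^+(\rho)=\max_{\mu\text{ optimal for }\rho}\delta(\mu),\qquad\Delta^-(\rho)=\min_{\mu\text{ optimal for }\rho}\delta(\mu).
\]
By the compactness property of optimal measures stated in Section 2, \emph{the function $\Delta^-$ is lower semicontinuous on each $\St_r$}.

\begin{theorem}\label{coef}
For every state $\rho$ of a finite-dimensional system $AB$,
\begin{equation}\label{asym}
\max_{\frac12\|\rho-\sigma\|_1\le\eps}\bigl[E_F(\rho)-E_F(\sigma)\bigr]=2\Delta^+(\rho)\sqrt\eps+o(\sqrt\eps),\qquad\eps\to0^+.
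\end{equation}
In particular, the EoF has no supporting functional at $\rho$ if $\Delta^+(\rho)>0$.
\end{theorem}

Upper bounds on the left side of (\ref{asym}) are discussed in \cite[Section 3.5]{smooth}. We do not claim that $\Delta^+(\rho)=0$ implies the existence of a supporting functional; the exact condition is given by Theorem \ref{crit}.

\begin{proof}
To prove ``$\ge$'' we may assume that $\delta=\delta(\mu)=\Delta^+(\rho)>0$ for an optimal $\mu$. The residual $R(\psi)=g(\psi)-T_\mu\psi$ satisfies
\[
\int|R(\psi)\rangle\langle\psi|\,d\mu=0,\qquad\int\langle g(\psi)|R(\psi)\rangle\,d\mu=\int\|R(\psi)\|^2d\mu=\delta^2.
\]
Put $\phi_\eps(\psi)=\sqrt{1-\eps}\,\psi-\sqrt\eps\,R(\psi)/\delta$. Then
\[
\sigma_\eps=\int|\phi_\eps\rangle\langle\phi_\eps|\,d\mu=(1-\eps)\rho+\frac{\eps}{\delta^2}\int|R\rangle\langle R|\,d\mu
\]
is a state with $\frac12\|\rho-\sigma_\eps\|_1\le\eps$. Since $f$ is continuously differentiable,
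\[
E_F(\sigma_\eps)\le\int f(\phi_\eps)\,d\mu=E_F(\rho)-2\delta\sqrt\eps+o(\sqrt\eps).
\]

To prove ``$\le$'', choose $\eps_k\to0$ along which the left side of (\ref{asym}) divided by $\sqrt\eps$ tends to its upper limit. Let $\sigma_k$ be the corresponding maximizers and let $\mu_k$ be optimal for $\sigma_k$. We may assume that $\mu_k\to\mu$, where $\mu$ is optimal for $\rho$. Put $R(v)=g(v)-T_\mu v$. By (\ref{semi}) with $v=P\psi$, $w=Q\psi$, and by the admissibility of $\Lambda_\rho^0$,
\[
f(\psi)\ge\Bigl[\langle P\psi|\Lambda^0_\rho|P\psi\rangle+2\re\langle T_\mu P\psi|Q\psi\rangle-C_0\|Q\psi\|^2\Bigr]+2\re\langle R(P\psi)|Q\psi\rangle.
\]
The bracket equals $\langle\psi|H|\psi\rangle$ for a fixed Hermitian operator $H$ with $\Tr H\rho=E_F(\rho)$. Moreover, $\int\|Q\psi\|^2d\mu_k=\Tr Q\sigma_k\le\eps_k$. Integration and the Cauchy--Schwarz inequality give
\[
E_F(\sigma_k)\ge E_F(\rho)-O(\eps_k)-2\sqrt{\eps_k}\Bigl(\int\|R(P\psi)\|^2d\mu_k\Bigr)^{1/2}.
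\]
The last factor tends to $\delta(\mu)\le\Delta^+(\rho)$. This proves (\ref{asym}). If $\Delta^+(\rho)>0$, then (\ref{asym}) is incompatible with (\ref{LSC}).
\end{proof}

\section{Stable counterexamples and their corollaries}

\begin{theorem}\label{stable}
Let $2\le d_A,d_B<+\infty$, $(d_A,d_B)\ne(2,2)$ and $2\le r\le d_Ad_B-1$. Then
\[
\mathfrak U_r=\{\rho\in\St_r\mid\Delta^-(\rho)>0\}
\]
is a nonempty open subset of $\St_r$. At every $\rho\in\mathfrak U_r$ the coefficient in \emph{(\ref{asym})} is positive, and the EoF has no supporting functional.
\end{theorem}

Openness follows from the lower semicontinuity of $\Delta^-$, and the last claim follows from Theorem \ref{coef}. It remains to prove that $\mathfrak U_r$ is nonempty. Since $\delta(\mu)=0$ for any measure carried by linearly independent vectors, we need states all of whose optimal ensembles have more than $\rank\rho$ members. States with this property were studied in \cite{DTT}. We must show in addition that $g$ is nonlinear on every optimal ensemble.

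We begin with $\mathbb C^2\otimes\mathbb C^3$. Let
\begin{equation}\label{rho0}
\chi=\frac{2|01\rangle+\sqrt3\,|10\rangle+|12\rangle}{\sqrt8},\qquad\rho_0=\frac{127}{128}|00\rangle\langle00|+\frac1{128}|\chi\rangle\langle\chi|.
\end{equation}
The local unitaries $U_\varphi=\operatorname{diag}(1,e^{i\varphi})\otimes\operatorname{diag}(1,e^{i\varphi},1)$ act on the three summands of
\begin{equation}\label{dec}
|02\rangle^\perp=\mathbb C|00\rangle\oplus\mathcal K\oplus\mathbb C|11\rangle,\qquad\mathcal K=\operatorname{span}\{|01\rangle,|10\rangle,|12\rangle\},
\end{equation}
as the scalars $1$, $e^{i\varphi}$ and $e^{2i\varphi}$. Let $\mathfrak C$ be the set of states which are supported in $|02\rangle^\perp$ and are block diagonal with respect to (\ref{dec}). It contains $\rho_0$, and it contains states of each of the ranks $2,3,4,5$ arbitrarily close to $\rho_0$.

\begin{proposition}\label{basic}
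$\Delta^-(\rho)>0$ for all $\rho\in\mathfrak C$ sufficiently close to $\rho_0$, including $\rho_0$ itself.
\end{proposition}

The proof uses two lemmas. For $z\in\mathbb C$ and a measure $\mu$ put
\[
\chi_z=z|00\rangle+\chi,\qquad J(\mu)=\int\langle02|g(\psi)\rangle\langle\psi|00\rangle\,\mu(d\psi).
\]

\begin{lemma}\label{L1}
The function $z\mapsto f(\chi_z)$ has a positive minimum $\kappa$, and its set $Z$ of minimizers lies in $\{0<|z|^2<127\}$. If $\mu$ is optimal for $\rho_0$, then $\supp\mu$ contains $|00\rangle$ and some $\chi_z/\|\chi_z\|$ with $z\in Z$, and $J(\mu)<0$.
\end{lemma}

\begin{proof}
With $x=|z|^2$ we have
\[
[\chi_z]_A=\begin{pmatrix}x+\frac12&z\sqrt{3/8}\\ \bar z\sqrt{3/8}&\frac12\end{pmatrix},\qquad\Tr[\chi_z]_A=1+x,\qquad\det[\chi_z]_A=\frac{2+x}8.
\]
In particular, $f(\chi_z)$ depends only on $x$. The smaller eigenvalue $\lambda$ of this matrix lies in $[\frac18,\frac12]$, so
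\begin{equation}\label{grow}
f(\chi_z)\ge\lambda\ln\frac{1+x}\lambda\ge\frac18\ln\bigl(2(1+x)\bigr).
\end{equation}
Hence the minimum $\kappa$ is attained and is positive. The normalized eigenvalues are $(1\pm b)/2$, where $b^2=1-(1+x/2)/(1+x)^2=\frac32x+O(x^2)$. Therefore, as $x\to0$,
\[
f(\chi_z)=(1+x)\bigl(\ln2-\tfrac12b^2+O(b^4)\bigr)=\ln2-\bigl(\tfrac34-\ln2\bigr)x+O(x^2).
\]
Thus $\kappa<\ln2=f(\chi_0)$. So $0\notin Z$, and (\ref{grow}) gives $x<127$ on $Z$.

The operator $\kappa|\chi\rangle\langle\chi|$ is admissible on $\supp\rho_0$. Its quadratic form equals $f$ exactly at the multiples of $|00\rangle$ and of $\chi_z$, $z\in Z$. For $z\in Z$ we have
\[
128\rho_0=(127-|z|^2)|00\rangle\langle00|+\tfrac12|\chi_z\rangle\langle\chi_z|+\tfrac12|\chi_{-z}\rangle\langle\chi_{-z}|.
\]
Hence $\Lambda^0_{\rho_0}=\kappa|\chi\rangle\langle\chi|$, and, up to phases, the contact vectors are $|00\rangle$ and $\chi_z/\|\chi_z\|$, $z\in Z$.

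Let $\mu$ be optimal. The function $|\langle00|\psi\rangle|^2-127|\langle\chi|\psi\rangle|^2$ has zero $\mu$-mean. It is positive at $|00\rangle$ and negative at all other contact vectors. So $\mu$ gives positive mass both to $|00\rangle$ and to the set of the other contact vectors.

For $z\neq0$ we can write $\ln([\chi_z]_A/\|\chi_z\|^2)=\alpha I+\theta[\chi_z]_A$, where $\theta>0$ is the divided difference of the logarithm at the two eigenvalues of $[\chi_z]_A$. By (\ref{g}),
\[
\langle02|g(\chi_z)\rangle\langle\chi_z|00\rangle=-\tfrac{\sqrt3}8\,\theta|z|^2<0.
\]
The integrand of $J$ vanishes at $|00\rangle$, so $J(\mu)<0$.
\end{proof}

The next lemma is the main step. It shows that the product vector in an optimal ensemble cannot move when $\rho_0$ is perturbed within $\mathfrak C$, even if the rank increases.

\begin{lemma}\label{L2}
Let $\rho_k\in\mathfrak C$ converge to $\rho_0$, and let $\mu_k$ be a weakly convergent sequence of measures optimal for $\rho_k$. Then $|00\rangle\in\supp\mu_k$ for all large $k$.
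\end{lemma}

\begin{proof}
The limit measure is optimal for $\rho_0$, and each point of its support is a limit of points of $\supp\mu_k$. By Lemma \ref{L1} there are $\psi_k\in\supp\mu_k$ with $\psi_k\to|00\rangle$. There are also multiples $v_k$ of vectors in $\supp\mu_k$ such that $v_k\to\chi_z$ for some $z\in Z$.

For large $k$ the support of $\rho_k$ contains $|00\rangle$. This support splits according to (\ref{dec}). The operator $\Lambda_k=\Lambda^0_{\rho_k}$ is unique, so it commutes with all $U_\varphi$ and is block diagonal. Write
\[
\psi_k=\alpha_k|00\rangle+y_k+\beta_k|11\rangle,\qquad y_k\in\mathcal K,\quad\alpha_k\to1.
\]
All three summands lie in $\supp\rho_k$, and the first and the third are product vectors. As $\psi_k$ is a contact vector and $\Lambda_k$ is admissible,
\begin{equation}\label{yk}
0\le f(\psi_k)=\langle\psi_k|\Lambda_k|\psi_k\rangle\le\langle y_k|\Lambda_k|y_k\rangle\le\|y_k\|^2\ln2.
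\end{equation}
If $k$ is large and $y_k=0$, then $f(\psi_k)=0$, so $\beta_k=0$ and $\psi_k$ is a multiple of $|00\rangle$, as required. It remains to exclude the case in which $y_k\ne0$ along a subsequence. In this case we may assume that $w_k=y_k/\|y_k\|$ converges to a unit vector $w\in\mathcal K$.

Let $\lambda_k$ be the smaller eigenvalue of $[\psi_k]_A$. Then $\lambda_k\to0$, and $\eta(\lambda_k)\le\|y_k\|^2\ln2$ by (\ref{yk}). Hence $\lambda_k=o(\|y_k\|^2)$. The Cauchy--Binet formula gives $\lambda_k\ge\det[\psi_k]_A\ge|\alpha_k\langle12|y_k\rangle|^2$. Therefore
\begin{equation}\label{w}
w\in\operatorname{span}\{|01\rangle,|10\rangle\}.
\end{equation}

Let $\ell_k=\langle00|\Lambda_k|00\rangle$. By (\ref{EL}), $\alpha_k\ell_k=\langle00|g(\psi_k)\rangle\to0$, so $\ell_k\to0$. Further, $\langle00|\Lambda_k|w_k\rangle=0$, and $\langle w_k|\Lambda_k|w_k\rangle\ge0$ by (\ref{yk}). For $s,t\in\mathbb C$, the admissibility of $\Lambda_k$ and relation (\ref{EL}) for $v_k$ now give
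\[
f(v_k+s|00\rangle+tw_k)\ge f(v_k)+2\re\bigl(s\langle g(v_k)|00\rangle+t\langle g(v_k)|w_k\rangle\bigr)+|s|^2\ell_k.
\]
Since $z$ is a minimizer, $\langle00|g(\chi_z)\rangle=0$. Passing to the limit and renaming $s+z$ as $s$, we obtain
\begin{equation}\label{lim}
f(s|00\rangle+\chi+tw)\ge\kappa+2\re\bigl(t\langle g(\chi_z)|w\rangle\bigr)\qquad\forall s,t\in\mathbb C.
\end{equation}
By (\ref{w}), the vector on the left has the matrix
\[
\begin{pmatrix}s&1/\sqrt2+tw_{01}&0\\ \sqrt{3/8}+tw_{10}&0&1/\sqrt8\end{pmatrix}.
\]
Take $s=|t|^2$ and let $|t|\to\infty$. The squared norm of this vector is of order $|t|^4$, and all its $2\times2$ minors are $O(|t|^2)$. So the smaller eigenvalue of its marginal stays bounded, and the left side of (\ref{lim}) is $O(\ln|t|)$. As the phase of $t$ is arbitrary, this forces $\langle g(\chi_z)|w\rangle=0$.

If $w_{01}\ne0$, we can choose $s$ and $t$ so that the first row vanishes. Then (\ref{lim}) reads $0\ge\kappa$, which is false. Hence $w$ is a multiple of $|10\rangle$, and
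\[
\langle00|g(\chi_z)\rangle=\langle10|g(\chi_z)\rangle=0.
\]
But, by (\ref{g}), the first column of $g(\chi_z)$ is the image of the nonzero first column of $\chi_z$ under the positive definite matrix $-\ln([\chi_z]_A/\|\chi_z\|^2)$. This contradiction proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{basic}]
Suppose that there are states $\rho_k\to\rho_0$ in $\mathfrak C$ (possibly equal to $\rho_0$) with optimal measures $\mu_k$ such that $\delta(\mu_k)=0$. We may assume that $\mu_k\to\mu$, where $\mu$ is optimal for $\rho_0$. By the continuity of $g$, there are operators $T_k$ with $g(\psi)=T_k\psi$ for all $\psi\in\supp\mu_k$. Lemma \ref{L2} gives $T_k|00\rangle=g(|00\rangle)=0$ for large $k$. Since $|00\rangle$ is an eigenvector of $\rho_k$,
\[
J(\mu_k)=\langle02|T_k\rho_k|00\rangle=0.
\]
But $J(\mu_k)\to J(\mu)<0$ by Lemma \ref{L1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stable}]
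The function $f$, and hence its gradient, is symmetric in $A$ and $B$. So we may assume that $d_B\ge3$. Let $\Pi$ be the projector onto $\mathbb C^2\otimes\mathbb C^3\subseteq\HH_{AB}$. By Proposition \ref{basic} there is a state $\rho'$ on this subspace with $\rank\rho'=\min\{r,5\}$ and $\Delta^-(\rho')>0$. If $r\le5$, put $\rho=\rho'$. Otherwise put $\rho=\frac12(\rho'+\omega)$, where $\omega$ is the uniform mixture of $r-5\le d_Ad_B-6$ basis vectors $|ij\rangle$ in $\ker\Pi$. In both cases $\rho$ has rank $r$ and commutes with $\Pi$. Moreover, $\Pi\rho\Pi=p\rho'$ with $p>0$, and $E_F(\rho)\le pE_F(\rho')$ by convexity.

Suppose that $\mu$ is optimal for $\rho$ and that $g(\psi)=T\psi$ holds $\mu$-almost everywhere for some operator $T$. We have
\[
\int f(\psi)\,d\mu=E_F(\rho)\le pE_F(\rho')\le\int f(\Pi\psi)\,d\mu.
\]
By (\ref{proj}), equality holds throughout, and almost every $\psi$ either satisfies $\Pi\psi=\psi$ or is a product vector. So the operator
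\[
\tau=\int_{f=0}|\psi\rangle\langle\psi|\,d\mu=\rho-\int_{f>0}|\psi\rangle\langle\psi|\,d\mu
\]
commutes with $\Pi$. Since $g$ vanishes at product vectors, $T\tau=0$, and hence $T\Pi\tau\Pi T^*=0$. This means that $T\Pi\psi=0=g(\Pi\psi)$ for almost all product $\psi$. Thus $g(\Pi\psi)=T\Pi\psi$ almost everywhere.

Let $\mu'$ be the image of the measure $p^{-1}\|\Pi\psi\|^2\mu(d\psi)$ under the map $\psi\mapsto\Pi\psi/\|\Pi\psi\|$. We have shown that $\mu'$ is optimal for $\rho'$ and that $\delta(\mu')=0$. This contradicts the choice of $\rho'$. Therefore $\rho\in\mathfrak U_r$.
\end{proof}

\begin{corollary}\label{list}
Let $2\le d_A,d_B<+\infty$ and $1\le r\le d_Ad_B$. The states of rank $r$ at which the EoF has no supporting functional form a set with nonempty interior in $\St_r$ if and only if $(d_A,d_B)\ne(2,2)$ and $2\le r\le d_Ad_B-1$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{stable}. Property (iii) of Theorem \ref{crit} holds if $r=d_Ad_B$, because $Q=0$. It also holds if $r=1$, because $g$ is linear on a one-dimensional subspace. So in these cases the set is empty. For two qubits, the theorem of Song and Zong quoted in the Introduction confines the set to states on whose support a fixed nondegenerate symmetric form degenerates (at separable states the zero functional is supporting). Such supports form a proper algebraic subset of the Grassmannian, so the set is nowhere dense in $\St_r$.
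\end{proof}

\section{On Lipschitz lower semicontinuity of the EoF at pure states}

In this section $A$ and $B$ have any dimensions. At a product state the zero functional is supporting, so we consider entangled vectors
\[
\psi=\sum_i\sqrt{p_i}\,|ii\rangle,\qquad p_i>0,\quad\sum_ip_i=1,
\]
written in their Schmidt bases. Let $C_\psi$ be the least constant $C$ in (\ref{LSC}) for $\rho=|\psi\rangle\langle\psi|$. By \cite[Theorem 1]{HS}, it is also the least spectral diameter of a supporting operator. Put $c_0=2-\ln2$.

\begin{theorem}\label{pure}
The EoF has a supporting functional at the entangled pure state $|\psi\rangle\langle\psi|$ if and only if $\sum_ip_i\ln^2p_i<+\infty$. In this case let $E=S(\psi_A)$ and $V=\sum_ip_i\ln^2p_i-E^2$. Then
\begin{equation}\label{two}
\min_{x\ge E}\Bigl(x+\frac Vx\Bigr)\le C_\psi\le\min_{x\ge E+c_0}\Bigl(x+\frac Vx\Bigr).
\end{equation}
The two bounds differ by at most $c_0$. If $\sqrt V\ge E+c_0$, they coincide and $C_\psi=2\sqrt V$.
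\end{theorem}

\begin{proof}
Let $\Lambda$ be a supporting operator. Then $E=\langle\psi|\Lambda|\psi\rangle<+\infty$. For $v_t=\psi+t|ii\rangle$, $t\in\mathbb R$, we have
\[
f(v_t)=E-\eta(p_i)+\eta\bigl((\sqrt{p_i}+t)^2\bigr)-\eta\bigl(1+2t\sqrt{p_i}+t^2\bigr).
\]
The function $f(v_t)-\langle v_t|\Lambda|v_t\rangle$ is minimal at $t=0$. Differentiation gives $\re\langle ii|\Lambda|\psi\rangle=-\sqrt{p_i}\ln p_i$. By Bessel's inequality,
\[
\sum_ip_i\ln^2p_i\le\|\Lambda\psi\|^2<+\infty.
\]
Let $a$ and $b$ be the least and the greatest points of the spectrum of $\Lambda$. Admissibility at a product vector gives $a\le0$. As in the Bhatia--Davis inequality \cite{BD}, the positivity of $(bI-\Lambda)(\Lambda-aI)$ implies
\[
(b-E)(E-a)\ge\|\Lambda\psi\|^2-E^2\ge V.
\]
With $x=E-a\ge E>0$ we obtain $b-a\ge x+V/x$. This is the lower bound in (\ref{two}).

Conversely, let $\sum_ip_i\ln^2p_i<+\infty$, so that $E<+\infty$. Take $c\ge c_0$ and put $x=E+c$. The vector
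\[
h=\sum_ih_i|ii\rangle,\qquad h_i=\sqrt{p_i}\,(c-\ln p_i),
\]
belongs to $\HH_{AB}$ and satisfies $\langle\psi|h\rangle=x$ and $\|h\|^2=x^2+V$. Number the indices so that $h_i$ is nonincreasing. Let $\phi$ be a unit vector and let $q_1\ge q_2\ge\dots$ be the eigenvalues of $\phi_A$; finite sequences are padded with zeros. Von Neumann's trace inequality and Lemma \ref{CS} below give
\[
|\langle\phi|h\rangle|^2\le\Bigl(\sum_ih_i\sqrt{q_i}\Bigr)^2\le x\,\bigl(c+S(\phi_A)\bigr).
\]
This says that the operator
\begin{equation}\label{Lam}
\Lambda=x^{-1}|h\rangle\langle h|-cI
\end{equation}
is admissible. It satisfies $\langle\psi|\Lambda|\psi\rangle=x-c=E$, and its spectral diameter is $\|h\|^2/x=x+V/x$. This proves existence and the upper bound. The last two claims follow directly from (\ref{two}).
\end{proof}

\begin{lemma}\label{CS}
Let $\{p_i\}$ and $\{q_i\}$ be probability distributions on a finite or countable set, with Shannon entropies $H(p)$ and $H(q)$. For every $c\ge c_0$,
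\[
\sum_{i:\,p_i>0}\sqrt{p_iq_i}\,(c-\ln p_i)\le\sqrt{(c+H(p))(c+H(q))}.
\]
\end{lemma}

\begin{proof}
On $(0,+\infty)^d$ consider the positive function
\[
\nu(x)=c\|x\|^2+\sum_i\eta(x_i^2)-\eta(\|x\|^2),
\]
which is homogeneous of degree two. For $\|x\|=1$, half of its second derivative in a direction $u\in\mathbb R^d$ equals
\[
\sum_i(c-2-\ln x_i^2)u_i^2+2\Bigl(\sum_ix_iu_i\Bigr)^2.
\]
Since $c-2-\ln x_i^2\ge-\ln(2x_i^2)\ge1-2x_i^2$, this is at least
\[
\sum_i(1-2x_i^2)u_i^2+2\Bigl(\sum_ix_iu_i\Bigr)^2=\sum_{i<j}(x_iu_j+x_ju_i)^2+\Bigl(\sum_ix_iu_i\Bigr)^2\ge0.
\]
Hence $\nu$ is convex. The tangent inequality at $x$ and Euler's identity give $t^2\nu(y)\ge t\,\nabla\nu(x)\cdot y-\nu(x)$ for all $t>0$. Optimizing over $t$ we obtain
\[
\sum_ix_iy_i\Bigl(c+\ln\frac{\|x\|^2}{x_i^2}\Bigr)=\tfrac12\nabla\nu(x)\cdot y\le\sqrt{\nu(x)\nu(y)}.
\]
By continuity, $y$ may have zero entries. Take $x_i=\sqrt{p_i}$ and $y_i=\sqrt{q_i}$, with $i$ in a finite subset of $\{i\mid p_i>0\}$. Then $\nu(x)\le c+H(p)$ and $\nu(y)\le c+H(q)$. The lemma follows by monotone convergence as this subset increases.
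\end{proof}

\begin{corollary}\label{pure-c}
\emph{A)} If $\rho$ is a pure state of finite Schmidt rank $d\ge2$, then
\[
E_F(\rho)-E_F(\sigma)\le\Bigl(2+\ln\frac d2\Bigr)\frac{\|\rho-\sigma\|_1}2\qquad\forall\sigma\in\St(\HH_{AB}).
\]

\emph{B)} If $d_A=d_B=+\infty$, there is a pure state with finite EoF at which the EoF has no supporting functional.
\end{corollary}

\begin{proof}
A) Take $c=c_0$ in (\ref{Lam}). The least eigenvalue of $\Lambda$ is $-c_0$. The greatest one has the eigenvector $h$ of Schmidt rank $d$, so by admissibility it is at most $\ln d$.

B) Take $p_i$ proportional to $1/(i\ln^3i)$, $i\ge2$. Then $\sum_i\eta(p_i)<+\infty$, while $\sum_ip_i\ln^2p_i=+\infty$.
\end{proof}

\begin{remark}
The constant $c_0$ in (\ref{two}) cannot be decreased. Let $p_1=\dots=p_d=1/d$ and $\rho=|\psi\rangle\langle\psi|$. By \cite[Proposition 2]{HS2}, the best constant in the inequality $E_F(\rho)-E_F(\sigma)\le K(1-\Tr\rho\sigma)$ is $K_d=\frac d{d-2}\ln(d-1)$ for $d>2$ and $K_2=2$. The states used there to show sharpness are supported in $\supp\rho_A\otimes\supp\rho_B$. That proposition also gives $C_\psi\le K_d$.

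Now compress any supporting operator to this subspace and average it over the unitaries $U\otimes\bar U$, as in \cite{VW}. The result is an admissible operator $(\ln d)I-K(I-\rho)$, whose spectral diameter $|K|$ does not exceed the original one. By the sharpness just quoted, $K\ge K_d$. Hence $C_\psi=K_d$, which answers the question at the end of \cite{HS2}. For $d=2$ we have $V=0$ and $C_\psi=2=E+c_0$. So the upper bound in (\ref{two}) and the constant in Corollary \ref{pure-c}A are both attained at a Bell state.
\end{remark}

\end{document}
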